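\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,xspace,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{prob}{Problem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\def\lsr{\texttt{LSR}\xspace}
\def\csr{\texttt{CSR}\xspace}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Tight Bounds for Stack Rearrangement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Items stored in stacks can be reached only from the top, which makes reordering them expensive when free space is scarce. In the stack rearrangement problem, $n\ge2$ full stacks of depth $d$ must be sorted using one empty buffer stack and as few pop-push operations as possible. With their Rubik Tables, Szegedy and Yu showed that $O(3^m nd)$ operations suffice when $d\le n^{m/2}$. They asked whether sorting by color can always be done in $O(nd)$.
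\vspace{1mm}

We show that it can, for all $n\ge 2$ and all $d$. For uniquely labeled items, we give an algorithm using $nd\log_n d+O(nd)$ operations, which replaces $3^m$ by $m/2+O(1)$. Both bounds have the optimal order for all $n$ and $d$. The second is optimal up to a factor $1+o(1)$ when $n$ and $\log_n d$ tend to infinity.
\vspace{1mm}

We also determine the leading constant for a typical colored instance. As $n$ and $d$ tend to infinity at arbitrary rates, the optimal cost of a uniformly random instance is $(4+o(1))nd$ with high probability. In the same limit, every colored instance can be solved with $(6+o(1))nd$ operations. If in addition $d=o(\sqrt n)$, the worst-case cost is $(4+o(1))nd$ for both colored and labeled items.
\end{abstract}

\section{Introduction}
Container yards, stacked parking lots, and gravity-fed shelves save space by giving up direct access to most of what they hold. The price is paid when the contents must be reordered: to reach one item, everything above it has to be put somewhere else, and there is little room in which to put it. The number of times that items are handled then determines how long the job takes.

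The \emph{stack rearrangement} problem of Han, Stiffler, Bekris, and Yu \cite{HSBY} models this task. There are $n$ full stacks of depth $d$ and one empty buffer stack of the same depth. A \emph{pop-push}, or \emph{move}, transfers the top item of one stack to a stack that is not full. In the colored problem, \csr, each item has a goal stack. In the labeled problem, \lsr, it also has a goal position in that stack.

Han et al.\ solved \csr with $O(nd\log n)$ moves and \lsr with $O(nd(\log n+\log d))$ moves. Szegedy and Yu \cite{SY} removed the logarithms for stacks of polynomial depth. By recursively simulating the row and column shuffles of a \emph{Rubik Table}, they solved \lsr with $O(3^mnd)$ moves for $d\le n^{m/2}$. They also announced, without proof, a bound of $O(2^mnd)$ for \csr. The lower bounds in \cite{HSBY,SY} are $\Omega(nd)$ for \csr and $\Omega(nd(1+\log_nd))$ for \lsr. To our knowledge, these are the best bounds to date. Closing the gap for \csr is posed as an open problem in \cite{SY}, as is the question of how few buffers permit $O(nd)$ moves; $\lceil\sqrt n\rceil$ buffers were known to suffice.

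We close the gap for both problems, with one buffer. The factor $3^m$ comes from a recursion on the depth, and this recursion can be avoided. The traffic among $k$ stacks splits into at most $k^3$ parcels, however deep the stacks are. Each parcel can be parked on its own host stack and handled as a unit, so two levels of Rubik Tables are enough.

With the order of growth settled, we ask how often a typical item must be handled. For large random colored instances, the answer is four times. Few stacks can be dug into deeply at any one time, and the cells near the tops are too few to store many items for long. We show that, as a consequence, almost no item can reach its goal in three moves. Conversely, we construct a \emph{sweep} that sends almost every item a short distance forward, in any chosen order of the stacks, for about two moves per item. Two sweeps and a cheap repair solve a random instance.

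Several neighboring models have been studied. Geft \cite{Geft} proved that finding a shortest rearrangement plan is NP-hard when the input may contain many empty stacks. In ball sort puzzles \cite{Ito}, pushes are further restricted by color. Sorting with networks of stacks of unbounded capacity is treated in \cite{KL,FP,Biedl}; there, $k$ stacks sort $N$ items with $O(N\log_kN)$ moves. Our routine for ordering a single stack adapts this multiway sorting to bounded capacity. The idea of spreading a group of stacks over the tops of the others is from \cite{SY}. Our sweeps resemble the passes of external-memory permuting \cite{AV}, and our load balancing is in the spirit of randomized routing \cite{VB}.

The contributions of this paper are the following.
\begin{itemize}
\item For all $n\ge2$ and $d\ge1$, \csr is solvable with $O(nd)$ moves (Theorem~\ref{t:csr}) and \lsr with $nd\log_nd+O(nd)$ moves (Theorem~\ref{t:lsr}). Both orders are optimal. A sharper counting bound (Proposition~\ref{p:count}) shows that the leading coefficient for \lsr is optimal when $n\to\infty$ and $\log_nd\to\infty$.
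\item As $n,d\to\infty$, a random \csr instance has optimal cost $(4+o(1))nd$ with probability $1-o(1)$ (Theorems~\ref{t:lower} and~\ref{t:random}).
\item As $n,d\to\infty$, every \csr instance is solvable with $(6+o(1))nd$ moves. If also $d=o(\sqrt n)$, the worst-case cost of both \csr and \lsr is $(4+o(1))nd$ (Theorem~\ref{t:worst}). For comparison, \cite{SY} gives $27nd$ for either problem at $d=\sqrt n$.
\end{itemize}

Sec.~\ref{sec:prelim} defines the problems and gives the short lower bounds. Sec.~\ref{sec:all} presents the algorithms for arbitrary $n$ and $d$. Sec.~\ref{sec:lower} proves that four moves per item are necessary, and Sec.~\ref{sec:sweep} develops sweeps and their applications. Sec.~\ref{sec:conclusion} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}
\subsection{Rubik Table Problems}
A \emph{fat Rubik Table} is a $k\times k$ table with the same number of items in every entry. A \emph{shuffle} permutes the items of one row, or of one column, arbitrarily. We use the following result, a relative of the classical rearrangeability theorem for three-stage switching networks \cite{Benes}.

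\begin{theorem}[Fat Rubik Table theorem \cite{SY}]\label{t:rubik}
Every permutation of the items of a $k\times k$ fat Rubik Table can be realized by $k$ column shuffles, then $k$ row shuffles, then $k$ column shuffles.
\end{theorem}

If only the goal column of each item is prescribed, the first $2k$ shuffles suffice. In the worst case, neither count can be lowered by more than an additive constant. Our savings will therefore come from how the shuffles are simulated.

\begin{proposition}[Worst-case lower bounds for Rubik Tables]
In a $k\times k$ table with one item per entry, some permutation needs at least $3k-5$ shuffles, and some assignment of goal columns needs at least $2k-3$.
\end{proposition}
\begin{proof}
A plan with $t$ shuffles makes at most $tk$ item displacements. Consider the transposition $(i,j)\mapsto(j,i)$. Each off-diagonal item is displaced at least twice. If it is displaced exactly twice, it passes through $(i,i)$ or $(j,j)$. A shuffle brings at most one item to the diagonal, so $tk\ge3(k^2-k)-t$. This gives $t>3k-6$.

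Next, send all items of row $i$ to column $i$, for every $i$. An off-diagonal item that is displaced only once ends on the diagonal. Hence $tk\ge2(k^2-k)-k$.
\end{proof}

\subsection{Stack Rearrangement}
Throughout, $n\ge2$, $d\ge1$, and $N=nd$. Each stack, including the buffer, consists of $d$ fixed \emph{cells}, from depth $1$ at the top to depth $d$ at the bottom. A \emph{configuration} is a placement of the $N$ items that leaves the buffer empty. The \emph{top $h$ rows} are the cells of depth at most $h$ outside the buffer.

\begin{prob}[Colored and labeled stack rearrangement]
In \csr, each of the $n$ stacks is the goal of $d$ items. In \lsr, each of their $N$ cells is the goal of one item. Given a configuration, find a short sequence of moves that takes every item to its goal.
\end{prob}

The \emph{start} of an item is its initial stack. A \emph{random instance} has a uniformly random initial configuration. Let $C(n,d)$ and $L(n,d)$ be the worst-case optimal numbers of moves for \csr and \lsr. Every item may start outside its goal stack, so $N\le C(n,d)\le L(n,d)$. Constants in $O(\cdot)$ are absolute. The notation $o(\cdot)$ refers to an arbitrary sequence of parameters with $n\to\infty$ and $d\to\infty$.

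We use three facts freely. Exactly $d$ cells are empty at all times. Every sequence of moves can be run backward. Finally, the top $h$ cells of any $m\ge2$ stacks, together with the buffer, form an instance with parameters $(m,h)$.

The counting arguments of \cite{HSBY,SY} allow about $n^2$ choices per move. Most pairs of moves commute, however, and the Cartier--Foata normal form \cite{CF} reduces the number of choices to $O(n)$. For large $n$, this doubles the lower bound.

\begin{proposition}[Lower bound for \lsr]\label{p:count}
For $d\ge42$, all but a fraction $(e/3)^N$ of the \lsr instances need more than
\[
N\Big(1+\frac{\log(d/42)}{\log(14n)}\Big)
\]
moves.
\end{proposition}
\begin{proof}
The displayed quantity equals $N\log(N/3)/\log(14n)$. Let $t\ge N\ge n+1$ be its integer part, and consider a plan with at most $t$ moves. View each move as an ordered pair of stacks. Its \emph{level} is one more than the largest level of an earlier move sharing a stack with it, or $1$ if there is no such move. Moves on disjoint pairs of stacks commute. The sets of moves on the successive levels therefore determine the effect of the plan, and hence the instance that it solves.

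Level $1$ is a subset of the $n(n+1)$ possible moves. If level $j$ has $m_j$ moves, then level $j+1$ is a subset of the at most $4nm_j$ moves that share a stack with one of them. Concatenate the indicator vectors of these subsets, and pad with zeros to length $5nt\ge4nt+n(n+1)$. The levels can be decoded from this string one by one. The string has at most $t$ ones, so the number of instances solvable within $t$ moves is at most
\[
\sum_{i\le t}\binom{5nt}{i}\le(5en)^t\le(14n)^t\le(N/3)^N\le(e/3)^N N!.\qedhere
\]
\end{proof}

\section{Algorithms for Arbitrary $n$ and $d$}\label{sec:all}
All plans in this section are computed deterministically, in time polynomial in $N$.

\subsection{An $O(nd)$ Upper Bound for \csr}
\begin{theorem}[Linear algorithm for \csr, all $n$ and $d$]\label{t:csr}
For all $n\ge2$ and $d\ge1$, every \csr instance can be solved with $O(nd)$ moves. Thus $C(n,d)=\Theta(nd)$.
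\end{theorem}

The proof uses two lemmas. The first extends the two-way split of \cite{HSBY}.

\begin{lemma}[Stable pass]\label{l:pass}
Divide the items of a stack $S$ into at most $n$ classes. With at most $4d$ moves, the classes can be arranged in $S$ as contiguous blocks in any given order. The order within each class, and all other stacks, are left unchanged.
\end{lemma}
\begin{proof}
Let the class sizes be $c_1,\ldots,c_n$. For each $j<n$, move $c_j$ items from the $j$th of the other full stacks to the buffer. The buffer now has $c_n$ empty cells. Empty $S$, sending class $j<n$ to the $j$th stack and class $n$ to the buffer. Return the classes to $S$ in the desired order; each has now been reversed twice. Then undo the first step. Each of the four steps takes at most $d$ moves.
\end{proof}

A \emph{redistribution} of $m$ stacks assigns their items to these same stacks, $d$ to each, without prescribing the order inside a stack. Let $c(m)$ be the least number such that every redistribution of $m$ of the $n$ stacks can be realized with at most $c(m)\,md$ moves, leaving the other stacks unchanged.

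\begin{lemma}[Redistribution of a small group]\label{l:group}
We have $c(2)\le11/2$. If $k+k^3\le n$, then $c(k)\le15/2$.
\end{lemma}
\begin{proof}
For two stacks, use Lemma~\ref{l:pass} to lift the items that must leave to the top of each. The two lifted blocks have equal size, and at most $3d$ moves exchange them through the buffer.

Now take stacks $S_1,\ldots,S_k$, and let $A_{ij}$ count the items to be sent from $S_i$ to $S_j$. All row and column sums of $A$ are equal, so by Hall's theorem its support contains a permutation. Subtract the largest possible multiple of that permutation matrix, and repeat. This is Birkhoff's decomposition \cite{Birkhoff}. Each step creates a new zero entry, so it produces $q\le k^2$ permutations $\pi_1,\ldots,\pi_q$, with positive integer weights $\beta_1,\ldots,\beta_q$ that sum to $d$.

Accordingly, split the items of $S_i$ into sets $P_{i,1},\ldots,P_{i,q}$, where $P_{i,b}$ consists of $\beta_b$ items bound for $S_{\pi_b(i)}$. These sets need not be contiguous. Give each $P_{i,b}$ its own host stack $H_{i,b}$ outside the group, and proceed in three phases.
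\begin{enumerate}
\item For each $i$ in turn, move the top $\beta_b$ items of every $H_{i,b}$ to the buffer. Empty $S_i$, sending $P_{i,b}$ to $H_{i,b}$. Then empty the buffer into $S_i$. This phase takes $3kd$ moves.
\item For each $b$, transfer every $P_{i,b}$ from $H_{i,b}$ to $H_{\pi_b(i),b}$. These sets all have size $\beta_b$, so a cycle of $\pi_b$ of length $r\ge2$ takes $(r+1)\beta_b$ moves using the buffer. This phase takes at most $\frac32kd$ moves.
\item Run the moves of the first phase backward.
\end{enumerate}
The third phase inverts the permutation of cells performed by the first. It carries the contents of the top $\beta_b$ cells of $H_{j,b}$ into $S_j$, as required. It also restores the hosts' own items, which the second phase did not touch.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:csr}]
View $k^2\le n$ stacks as the entries of a $k\times k$ fat Rubik Table. If we record only the stack in which each item lies, a shuffle is a redistribution of $k$ stacks. Theorem~\ref{t:rubik} therefore gives $c(k^2)\le3c(k)$.

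If $n\ge16$, put $k=\lfloor n^{1/4}\rfloor\ge2$ and $m=k^4$. Then $k+k^3\le m\le n$, so $c(m)\le9c(k)<68$. If $n<16$, put $m=2$. In both cases, $m\le n\le8m$ and $c(m)<68$.

Split the $n$ stacks into $r\le24$ parts, each with at most $m/2$ stacks. Go through the pairs $i<j$ in lexicographic order. For each pair, redistribute parts $i$ and $j$ so that every item in them whose goal is in part $i$ reaches its goal. Once all pairs with first entry $i$ have been treated, part $i$ is finished. One more redistribution finishes part $r$. We have used $O(1)$ redistributions of at most $m$ stacks. Each extends to a redistribution of exactly $m$ stacks, and so costs $O(nd)$.
\end{proof}

\begin{corollary}[Rearrangement with polynomially many colors]\label{c:colors}
Suppose that the items have at most $n^4$ colors, and that items of one color are interchangeable. Then any configuration can be turned into any other with $O(nd)$ moves.
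\end{corollary}
\begin{proof}
By Theorem~\ref{t:csr}, we can give each stack the correct multiset of colors. Write the colors with four digits in base $n$. Four stable passes, least significant digit first, sort a stack by color. Then run backward the four passes that would sort its desired contents.
\end{proof}

\subsection{An $nd\log_nd+O(nd)$ Upper Bound for \lsr}
Stable passes alone would order a stack with $4d\lceil\log_nd\rceil$ moves. To save the factor four, we clear working space only once and move each item once per level of the recursion.

\begin{lemma}[Ordering one stack]\label{l:one}
The items of a stack $S$ can be put in any order with $d\log_nd+O(d)$ moves, leaving the other stacks unchanged.
\end{lemma}
\begin{proof}
We first order the top $m$ items of $S$ with $m\log_nm+O(m)$ moves, assuming $m\le\max\{1,d/5\}$. If $m\le n$, apply Lemma~\ref{l:pass} to the top $m$ rows. Otherwise, put $J=\lceil\log_nm\rceil$ and
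\[
f=\sum_{j=1}^{J}\lceil m/n^j\rceil\le\frac{2m}{n-1}+1.
\]
Then $nf\le4m+n\le5m\le d$. Move $f$ items from each of the other $n-1$ full stacks to the buffer. Each of the $n$ stacks other than $S$, counting the buffer, now has at least $f$ empty cells.

We rebuild the top $m$ cells of $S$ from the bottom up with a recursive procedure. Its input is a pile $P$ at the top of some stack $X$, consisting of the next $|P|$ items to be placed. We require that $S$ hold nothing above its finished part, except for $P$ when $X=S$.
\begin{itemize}
\item If $|P|=1$, move the item to $S$, unless it is already there.
\item Otherwise, divide $P$ by goal position, lowest first, into at most $n$ consecutive parts of size at most $\lceil|P|/n\rceil$. Deal the parts onto distinct stacks other than $X$, with the first part going to $S$ if $X\ne S$. Call the procedure on the parts in order.
\end{itemize}
By induction, a call places its pile and leaves all other items where they were. The requirement thus holds for every call. A pile at recursion level $j$ has at most $\lceil m/n^j\rceil$ items, and a stack holds at most one pile of each level at a time. Hence $f$ cells suffice on each stack other than $S$, while $S$ only ever holds its own items. Each of the $m$ items moves at most $J+1$ times. Clearing and restoring the working space takes at most $10m$ moves.

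For the whole stack, divide the goal positions into at most ten intervals of length at most $\max\{1,d/5\}$, and treat them from the bottom up. For each interval, lift its items to the top by a stable pass with two classes, and order them as above. Later passes preserve the order of the items already treated.
\end{proof}

\begin{theorem}[Optimal algorithm for \lsr, all $n$ and $d$]\label{t:lsr}
For all $n\ge2$ and $d\ge1$,
\[
L(n,d)\le nd\log_nd+O(nd)\qquad\text{and}\qquad L(n,d)=\Theta\big(nd(1+\log_nd)\big).
\]
If $n\to\infty$ and $\log_nd\to\infty$, then $L(n,d)=(1+o(1))\,nd\log_nd$.
\end{theorem}
\begin{proof}
For the upper bound, apply Theorem~\ref{t:csr}, and then Lemma~\ref{l:one} to each stack. For $d<42^2$, the bound $L(n,d)\ge N$ has the same order. For larger $d$, use Proposition~\ref{p:count} with $\log(d/42)\ge\frac12\log d$ and $\log(14n)\le5\log n$. The same proposition gives the last assertion.
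\end{proof}

\section{A $(4-o(1))nd$ Lower Bound}\label{sec:lower}
\begin{theorem}[Four moves per item are necessary]\label{t:lower}
As $n,d\to\infty$, a random \csr instance needs at least $(4-o(1))nd$ moves with probability $1-o(1)$.
\end{theorem}

The proof uses only one property of a random instance.

\begin{definition}[Mixed instance]
An instance is \emph{$\delta$-mixed} if, for every set $U$ of stacks, at most $N(|U|/n)^2+\delta N$ items have both their start and their goal in $U$.
\end{definition}

\begin{lemma}[Few items move fewer than four times]\label{l:four}
For every $0<\epsilon<1$, there are $\delta>0$ and $n_0$ with the following property. If $n\ge n_0$ and a plan with at most $4N$ moves solves a $\delta$-mixed instance, then at most $150\epsilon N$ items move fewer than four times.
\end{lemma}
\begin{proof}
Put $\eta_0=\epsilon$ and $\eta_{j+1}=\epsilon^2(\epsilon\eta_j)^4$. Let $J=\lceil1/\epsilon\rceil$, $\delta=\epsilon\eta_J$, and $n_0=1/\eta_J$. We measure time in moves. A \emph{stay} is the period that an item spends in a cell between two of its consecutive moves.

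\emph{Step 1: most stays are short or deep.}
There are at most $4N$ stays. So for some $j<J$, at most $4\epsilon N$ of them have length in $(\eta_{j+1}N,\eta_jN]$. Put
\[
\gamma=\epsilon\eta_j,\qquad\eta=\eta_{j+1}=\epsilon^2\gamma^4.
\]
Call a stay \emph{short} if its length is at most $\eta N$. Call a cell, or a stay in it, \emph{deep} if the depth of the cell exceeds $\gamma d$.

At most $(n+1)\gamma d\le2\gamma N$ cells are not deep. Each accommodates at most $4/\eta_j$ stays longer than $\eta_jN$, for a total of at most $8\epsilon N$. Call an item \emph{regular} if its initial and final cells are deep and each of its stays is short or deep. At most $4\epsilon N+8\epsilon N+2\gamma N\le14\epsilon N$ items are not regular.

\emph{Step 2: deep stays connect few pairs of epochs.}
Divide the times $1,\ldots,4N$ into $4n$ \emph{epochs} of length $d$. A stack is \emph{active} in an epoch if a move in that epoch enters or leaves one of its deep cells. In that case, more than $\gamma d$ of its cells are empty at some point of the epoch. Altogether, at most $2d$ cells are empty at some point of an epoch: $d$ at its beginning, and at most one more for each move. Hence at most $2/\gamma$ stacks are active in each epoch.

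Call epochs $e<e'$ \emph{linked} if a deep stay begins in $e$ and ends in $e'$. Consider the pairs $(e,e')$ that arise in this way from one stack. For each such pair, either $e'$ is the largest second entry paired with $e$, or $e$ is the smallest first entry paired with $e'$. Otherwise, that stack would have stays with epochs $(e_0,e')$ and $(e,e_1)$, where $e_0<e<e'<e_1$, contrary to the last-in-first-out rule. The number of pairs from one stack is therefore at most twice the number of epochs in which it is active. In total, there are at most $2\cdot4n\cdot2/\gamma=16n/\gamma$ linked pairs.

\emph{Step 3: regular items with one, two, or three moves.}
Group the epochs into consecutive \emph{windows} of $\lceil\eta n\rceil$ epochs, the last possibly shorter. There are at most $5/\eta$ windows, each containing at most $2\eta N$ moves. For a window $W$, let $U_W$ be the set of stacks that are active in some epoch lying in $W$, lying in an adjacent window, or linked to an epoch of $W$. By Step 2,
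\begin{equation}\label{e:windows}
\sum_W|U_W|\le\frac2\gamma\Big(3\cdot4n+2\cdot\frac{16n}{\gamma}\Big)\le\frac{88n}{\gamma^2}.
\end{equation}

Take a regular item with one, two, or three moves. Its \emph{pivot} is its second move if it has three, and its first move otherwise. Let $W$ contain the pivot. The first move of the item is the pivot, or is separated from it by a single stay. If that stay is short, the first move lies in $W$ or in an adjacent window. If it is deep, the first move lies in the pivot's epoch or in a linked one. Since the first move leaves a deep cell, the start of the item is in $U_W$. The same reasoning for the last move puts its goal in $U_W$.

The number of these items with pivot in $W$ is thus at most
\[
\min\{2\eta N,\ N(|U_W|/n)^2\}+\delta N\le\sqrt{2\eta}\,N\frac{|U_W|}{n}+\delta N,
\]
where we bounded the minimum by the geometric mean. By \eqref{e:windows}, the sum over all windows is at most
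\[
\frac{88\sqrt{2\eta}}{\gamma^2}N+\frac{5\delta}{\eta}N\le130\epsilon N.
\]

\emph{Step 4: items that never move.}
Such an item starts at its goal. Partition the stacks into at most $2/\epsilon$ sets of size at most $2\epsilon n$, and apply the mixing condition to each. This bounds the number of these items by $2\epsilon N+2\delta N/\epsilon\le4\epsilon N$. Adding the counts from Steps 1, 3, and 4 proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Fix a set $U$ of non-buffer stacks. In a random instance, the number of items with start and goal in $U$ is hypergeometric, with mean $N(|U|/n)^2$ and at most $N$ draws. By Hoeffding's inequality for sampling without replacement \cite{Hoeffding}, it exceeds its mean by $\delta N$ with probability at most $\exp(-2\delta^2N)$. The instance is therefore $d^{-1/2}$-mixed with probability at least $1-2^ne^{-2n}$. For each fixed $\epsilon$ and all large $n$ and $d$, Lemma~\ref{l:four} then shows that every plan has at least $4(1-150\epsilon)N$ moves.
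\end{proof}

\section{Sharp Upper Bounds via Sweeps}\label{sec:sweep}
In Lemma~\ref{l:group}, many moves are spent clearing and restoring the hosts. Most of them can be saved if the space vacated by one parcel is used at once for another. Sec.~\ref{subsec:tools} builds such a pipeline and shows how to correct the few items that it leaves behind. Sec.~\ref{subsec:worst} and Sec.~\ref{subsec:random} apply it to arbitrary and to random instances.

\subsection{Sweeps and Repairs}\label{subsec:tools}
Number the non-buffer stacks $1,\ldots,n$ in any order. Some items are designated \emph{live}. The others are \emph{fillers}, which we may permute freely, and to \emph{discard} an item is to declare it a filler. The live items are partitioned into nonempty \emph{parcels}. A parcel lies in a single stack $i$, not necessarily contiguously, and has a \emph{target} $j\ge i$. It \emph{spans} each $t$ with $i\le t\le j$.

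Let $u_t$ list the sizes of the parcels lying in stack $t$, and let $v_t$ list the sizes of those with target $t$. Both lists are sorted in decreasing order and padded with zeros. We write $|u|$ for the sum of a list $u$. With $v_0=u_{n+1}=0$, define the \emph{mismatch}
\[
\Delta=\sum_{t=0}^n\|v_t-u_{t+1}\|_1.
\]

\begin{lemma}[Sweep]\label{l:sweep}
Let $1\le h\le d$, and assume the following.
\begin{enumerate}
\item[(a)] Each parcel has at most $h$ items, and the top $h$ rows contain only fillers.
\item[(b)] Each stack is the target of at most $d-h$ live items.
\item[(c)] Each $t$ is spanned by at most $n-1$ parcels.
\end{enumerate}
Then at most $2N+3nh+\Delta$ moves lead to a configuration in which, for every $t$, the live items with target $t$ form a bottom segment of stack $t$. If all parcels are singletons, the order within these segments can be prescribed.
\end{lemma}
\begin{proof}
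We process the stacks in order. Just before stack $t$ is processed, the following will hold.
\begin{itemize}
\item The stacks before $t$ have their required bottom segments. In stacks $t,\ldots,n$, the bottom $d-h$ cells are untouched.
\item Each parcel spanning $t$ has its own \emph{host}, which is neither stack $t$ nor the buffer. A parcel from an earlier stack lies at the top of its host, and that host is full. For a parcel in stack $t$, the host has exactly as many empty cells as the parcel has items. We call these cells a \emph{hole}.
\item All other cells in the top $h$ rows contain fillers, and the buffer contains only fillers.
\end{itemize}
The buffer then has $d-|u_t|$ empty cells, which is the number of fillers in stack $t$. Empty stack $t$, sending live items to their holes and fillers to the buffer. Every parcel with target $t$ is now at the top of its host. Move these parcels to stack $t$ in any order, and fill the rest of stack $t$ from the buffer. This takes $2d$ moves and leaves holes with sizes $v_t$. By (b), the top $h$ cells of stack $t$ contain fillers.

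Next, change the list of hole sizes from $v_t$ to $u_{t+1}$, entry by entry. First shrink the holes that are too large, using fillers from the buffer. Then enlarge the holes that are too small by moving fillers to the buffer, opening new holes on unused stacks if needed. This takes $\|v_t-u_{t+1}\|_1$ moves. These moves are legal because the buffer always holds exactly as many items as the holes have cells, and this number is at most $d-h$. Only fillers are moved, since no hole exceeds size $h$. Assign the resulting holes to the parcels of stack $t+1$. The hosts now correspond to the parcels spanning $t+1$. By (c), there are enough stacks for them, and some non-buffer stack $U$ is not a host.

If stack $t+1$ is a host, hand its role to $U$. For a hole of size $x$, move $x$ fillers from $U$ to stack $t+1$. For a parcel of size $x$, exchange the parcel with the top $x$ fillers of $U$ through the buffer, which has at least $h$ empty cells. This takes at most $3h$ moves and establishes the invariant for $t+1$.

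The same adjustments with $t=0$ establish the invariant initially. With $t=n$, they close all holes and empty the buffer.
\end{proof}

When the targets are close by, the parcels can all be given the same size.

\begin{corollary}[Short hops]\label{c:hop}
Suppose that $(1-o(1))N$ items have targets between $0$ and $T$ places ahead of their current stacks, with at most $d$ items per target. Assume $T\ge1$, and that either $T^2=o(n)$ or $4Td\le n$. Then, with $(2+o(1))N$ moves, all but $o(N)$ of these items can be made to form bottom segments of their targets, below the top row.
\end{corollary}
\begin{proof}
Put $h=\lceil4Td/n\rceil=o(d)$. Discard the items in the top $h$ rows, and at most $h$ more per target so that (b) holds. For each pair of a current stack and a target, cut the remaining items into parcels of size exactly $h$ and discard the remainder. This last loss is at most $n(T+1)(h-1)$. It is zero if $4Td\le n$, and it is at most $4T(T+1)d=o(N)$ if $T^2=o(n)$.

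The parcels spanning any $t$ come from at most $T+1$ stacks, so there are at most $(T+1)d/h\le n/2$ of them. Since all parcels have equal size,
\[
\|v_t-u_{t+1}\|_1=\big||v_t|-|u_{t+1}|\big|\le(d-|v_t|)+(d-|u_{t+1}|).
\]
Thus $\Delta$ is at most $2d$ plus twice the number of fillers, which is $o(N)$. Apply Lemma~\ref{l:sweep}.
\end{proof}

\begin{lemma}[Repair]\label{l:repair}
Suppose that the items have at most $n^2$ colors, and that items of one color are interchangeable. Let two configurations agree on the bottom $d-h_i$ cells of each stack $i$, where $\sum_ih_i=o(N)$. Then one can be turned into the other with $o(N)$ moves.
\end{lemma}
\begin{proof}
Put $\epsilon=\max\{(\sum_ih_i/N)^{1/3},\,n^{-1/2},\,1/d\}=o(1)$. Let $X$ be the top $\lceil\epsilon d\rceil$ rows. At most $\epsilon^2n$ stacks have $h_i>\epsilon d$. Let $Y$ consist of all cells of $\lceil\epsilon n\rceil$ stacks that include these.

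Call the items in the top $h_i$ cells of each stack $i$ \emph{unsettled}. Assign them goal cells of the correct colors among these same cells, and let every other item have its present cell as its goal. The unsettled items lie in $X\cup Y$, and there are at most $\epsilon^3N\le|X\cap Y|$ of them.

First permute $X$ so that all its unsettled items lie in $X\cap Y$. Every item with goal in $Y\setminus X$ is now in $Y$. Permute $Y$ so that these items reach their goals. All cells outside $X$ are now correct, and a last permutation of $X$ finishes the job.

These three permutations need only be realized up to color. Both $X$ and $Y$ are instances with at least $\sqrt n$ stacks and $O(\epsilon N)$ cells. By Corollary~\ref{c:colors}, each permutation costs $O(\epsilon N)$.
\end{proof}

\subsection{Application to Arbitrary Instances}\label{subsec:worst}
\begin{theorem}[Worst-case constants]\label{t:worst}
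As $n,d\to\infty$,
\[
(4-o(1))nd\le C(n,d)\le(6+o(1))nd.
\]
If in addition $d=o(\sqrt n)$, then both $C(n,d)$ and $L(n,d)$ equal $(4+o(1))nd$.
\end{theorem}

We route the items through a grid of dimension $R\in\{2,3\}$. Let $g\to\infty$ be an integer with $g^R=o(n)$, and put $s=\lfloor n/g^R\rfloor$. We will give $sg^R$ of the stacks \emph{addresses} in $\{1,\ldots,g\}^R$, with exactly $s$ stacks per address. Using primes for the address of its goal, an item is to follow the route
\begin{align*}
R=2:&\quad(x,y)\to(x'-1,\,y+1)\to(x',y'),\\
R=3:&\quad(x,y,z)\to(x'-2,\,y+1,\,z)\to(x'-1,\,y',\,z)\to(x',y',z').
\end{align*}
For each hop, we order the stacks lexicographically by a key formed from their addresses, with unaddressed stacks last. The keys are $y$ and then $x$ when $R=2$. They are $(z,y)$, $(z,x)$, and $(y,x)$ when $R=3$. Exactly $gs$ stacks share each value of a key, and each hop advances its key to the next value. Every hop therefore goes forward by at most $T=2gs$ places.

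\begin{lemma}[Balanced routes]\label{l:routes}
For every instance, the addresses can be chosen so that all but $o(N)$ items can be assigned stacks along their routes, with at most $d$ items per stack at each stage.
\end{lemma}
\begin{proof}
An intermediate address of an item is determined by $R$ coordinates: $(x',y)$ when $R=2$, and $(x',y,z)$ or $(x',y',z)$ when $R=3$. For each intermediate stage, these coordinates divide the items into $g^R$ \emph{bundles}. Different bundles go to different addresses.

First give all stacks independent uniform addresses. A bundle prescribes some coordinates of the start and the complementary coordinates of the goal. So an item belongs to it with probability $g^{-R}$, and these events are independent for two items with different starts and different goals. The size of a bundle $B$ thus has variance at most $2dNg^{-R}$, and
\[
\E\sum_B\big||B|-Ng^{-R}\big|\le N\sqrt{2g^R/n}=o(N).
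\]
Likewise, the numbers of stacks at the addresses differ from $s$ by an expected total of at most $\sqrt{ng^R}+g^R=o(n)$. By Markov's inequality, we can fix an outcome in which each of these (at most three) sums is at most four times its bound. Change or remove the addresses of $o(n)$ stacks so that each address has exactly $s$ stacks. This affects $o(N)$ items.

Discard the items with an unaddressed start or goal. At each stage, discard the $O(g^{R-1})$ bundles whose address is out of range, and trim the others to at most $sd$ items. Since $Ng^{-R}-sd\le d$, the total loss is $o(N)+O(N/g)+O(g^Rd)=o(N)$. Spread each remaining bundle over the $s$ stacks at its address.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:worst}]
The lower bounds follow from Theorem~\ref{t:lower}. For the upper bound on $C(n,d)$, take $R=3$ and $g=\lfloor n^{0.3}\rfloor$, so that $T=O(n^{0.4})$. Perform the three hops by Lemma~\ref{l:routes} and Corollary~\ref{c:hop}, and finish with Lemma~\ref{l:repair}.

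Now take an \lsr instance with $d=o(\sqrt n)$. Let $R=2$ and $g=8d$. Then $g^2=o(n)$ and $4Td\le n$. Also $N\le n^2$ for large $n$, so labels can serve as colors in Lemma~\ref{l:repair}. Call the $gs$ stacks with first coordinate $x$ \emph{slab} $x$. Call an item \emph{wanted} if its goal cell is below the top row in one of the slabs $2,\ldots,g$. There are $(g-1)gs(d-1)=(1-o(1))N$ wanted items.

Perform the first hop for the wanted items that have routes. Afterward, $(1-o(1))N$ wanted items form bottom segments below the top row, each in the slab preceding that of its goal. For $x\ge2$, the wanted items with goal in slab $x$ are exactly as numerous as the cells of slab $x-1$ below the top row. Hence some configuration agrees with these segments and has \emph{every} wanted item below the top row of the slab preceding that of its goal. Reach it by Lemma~\ref{l:repair}.

Now order the stacks by slab, and apply Lemma~\ref{l:sweep} with $h=1$ and with all wanted items as singleton parcels. Conditions (a) and (b) hold by construction. Condition (c) and $\Delta=o(N)$ follow as in Corollary~\ref{c:hop}. The order of arrival can be prescribed, so every wanted item reaches its goal cell. A last repair completes a plan with $(4+o(1))N$ moves.
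\end{proof}

\subsection{Application to Random Instances}\label{subsec:random}
To manage with two hops, we must allow each to have length about $\sqrt n$. For deep stacks, this is just beyond the reach of Corollary~\ref{c:hop}. In a random instance, however, the parcels need not be made equal, because their sizes have almost the same distribution at every stack.

\begin{theorem}[Optimal cost of a random \csr instance]\label{t:random}
As $n,d\to\infty$ at arbitrary rates, the optimal number of moves for a random \csr instance is $(4+o(1))nd$ with probability $1-o(1)$.
\end{theorem}

We use a standard Poisson approximation. Let $M_{i\ell}$ count the items with start $i$ and goal $\ell$.

\begin{lemma}[Poisson coupling]\label{l:poisson}
A random instance can be coupled with independent Poisson variables $M'_{i\ell}$ of mean $d/n$ so that $\E\sum_{i,\ell}|M_{i\ell}-M'_{i\ell}|=O(n\sqrt d)$.
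\end{lemma}
\begin{proof}
Draw a sequence of independent uniform pairs (start, goal). Counting the pairs in an initial segment of independent Poisson length with mean $N$ gives $M'$. Now take the first $N$ pairs instead; in expectation, this adds or removes at most $\sqrt N$ pairs. Change as few starts as possible so that each occurs $d$ times, choosing uniformly among the ways to do so. Independently, do the same for the goals. Each of these steps changes at most $n\sqrt d$ pairs in expectation. By symmetry, the two resulting sequences are independent and uniform among sequences in which each stack occurs $d$ times. Their count matrix therefore has the distribution of $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:random}]
By Theorems~\ref{t:lower} and~\ref{t:worst}, it remains to prove the upper bound for $d\ge n^{1/3}$.

\emph{The routes.}
For large $n$, the prime number theorem gives two primes in $[\sqrt n,\,1.3\sqrt n]$. Their product exceeds $n$, so one of them, $k$, does not divide $n$. Put $k'=\lfloor n/k\rfloor\le k$ and $h=\lceil dn^{-1/4}\rceil=o(d)$. Identify the stacks with $\mathbb Z_n$. An item with start $i$ and goal $i+a+bk$, where $0\le a<k$ and $0\le b<k'$, follows the route
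\[
i\to i+a\to i+a+bk.
\]
The pair $(a,b)$ is unique when it exists. We discard the items for which it does not; they form an expected fraction less than $k/n$.

The first sweep uses the order $0,1,\ldots,n-1$, and the second uses $0,k,\ldots,(n-1)k$. A hop goes forward by fewer than $k$ places unless it wraps around the end of the order. In each sweep, the live items with the same current stack and the same target form one parcel. Once wrapping items are discarded, at most $k(k+1)/2$ parcels span any position. This is at most $n-1$ for large $n$, so condition (c) of Lemma~\ref{l:sweep} holds.

\emph{Ideal sizes.}
Define the \emph{ideal sizes} of the parcels in the two sweeps by
\[
X_{i,a}=\sum_{b<k'}M'_{i,\,i+a+bk},\qquad Y_{j,b}=\sum_{a<k}M'_{j-a,\,j+bk}.
\]
Within either sweep, these sums use disjoint sets of entries. They are therefore independent Poisson variables with a common mean $\lambda\le1.3d/\sqrt n$. Each stack has $r$ outgoing and $r$ incoming ideal sizes, where $r\in\{k,k'\}$ and $r\lambda\le d$. Let $Z$ denote a Poisson variable with mean $\lambda$.

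The \emph{error} of a sweep is the sum of the absolute differences between the actual sizes, possibly zero, and the ideal sizes. Initially its expectation is $o(N)$, by Lemma~\ref{l:poisson}. Discarding an item increases the error of each sweep by at most one.

\emph{Discards.}
Before each sweep, discard the following items in turn.
\begin{enumerate}
\item The items in the top $h$ rows and those whose hop would wrap around. There are at most $nh+kd$ of them.
\item The excess over $h$ in each parcel. For the ideal sizes, the expected total excess is at most $nr\,\E Z^2/h\le N(1+\lambda)/h$.
\item The excess over $d-h$ at each target. The ideal total at a target is Poisson with mean at most $d$. So for the ideal sizes, the expected total excess is at most $n(h+\sqrt d)$.
\end{enumerate}
All three bounds are $o(N)$. In the last two steps, the actual excess is at most the ideal excess plus the current error. Hence the expected number of discards and the expected errors remain $o(N)$ through both sweeps. Conditions (a) and (b) now hold.

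\emph{The mismatch.}
Any two decreasing lists $u,v$ of nonnegative integers satisfy
\[
\|u-v\|_1=\sum_{x\ge1}\big|\#\{a:u(a)\ge x\}-\#\{a:v(a)\ge x\}\big|.
\]
For the ideal lists $v_t$ and $u_{t+1}$ with $0<t<n$, both counts are binomial with parameters $r$ and $p_x=\Pr(Z\ge x)$. Their expected absolute difference is at most $2\sqrt{rp_x}$. Since $\E Z^3\le(1+\lambda)^3$, Markov's inequality gives
\[
\sum_{x\ge1}\sqrt{p_x}\le\int_0^\infty\min\Big\{1,\Big(\frac{1+\lambda}{x}\Big)^{3/2}\Big\}\,dx=3(1+\lambda).
\]
Including the terms $t=0$ and $t=n$, the expected ideal mismatch is at most
\[
2d+6n\sqrt k\,(1+\lambda)=O\big(n^{5/4}+dn^{3/4}\big)=o(N).
\]
Sorting two lists does not increase their $\ell_1$ distance, and each parcel occurs in two lists. So the actual mismatch exceeds the ideal one by at most twice the error.

By Markov's inequality, with probability $1-o(1)$ both mismatches and the number of discards are $o(N)$. In that event, the two sweeps take at most $(4+o(1))N$ moves and leave $(1-o(1))N$ items in bottom segments of their goal stacks. Lemma~\ref{l:repair} completes the plan.
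\end{proof}

\section{Conclusion and Discussion}\label{sec:conclusion}
With one buffer, the worst-case cost of stack rearrangement is $\Theta(nd)$ for colored items and $\Theta(nd(1+\log_nd))$ for labeled items, for all $n\ge2$ and $d\ge1$. This closes the bound gap of \cite{SY}, and shows that \csr needs no extra buffers to be solved at linear cost. For random colored instances with $n,d\to\infty$, the optimal cost per item tends to four. Several questions remain.

\textbf{The worst-case constant.} When $n,d\to\infty$ and $d$ is not $o(\sqrt n)$, we have only placed $C(n,d)/(nd)$ between $4-o(1)$ and $6+o(1)$. One obstacle to using two sweeps is that parcel sizes can vary from stack to stack, which makes the mismatch large. Are some instances more expensive than random ones by a constant factor?

\textbf{Labeled stacks of polynomial depth.} For $d=\lfloor n^\alpha\rfloor$ with $\alpha>0$ fixed and $n\to\infty$, the ratio $L(n,d)/(nd)$ lies between $\max\{4,1+\alpha\}-o(1)$ and $\alpha+O(1)$. It tends to $4$ for $\alpha<1/2$. Its exact behavior for larger $\alpha$ is open, as is the leading constant for fixed $n$ and $d\to\infty$.

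\textbf{Trading space for moves.} Our proof of Theorem~\ref{t:lower} relies on the scarcity of empty cells. With $n$ buffers, two moves per item suffice for \csr, since each color can be collected in its own buffer. It would be useful to know how the optimal constant falls as buffers are added.

\begin{thebibliography}{99}
\bibitem{HSBY} S.~D. Han, N.~M. Stiffler, K.~E. Bekris, and J.~Yu, ``Efficient, high-quality stack rearrangement,'' \emph{IEEE Robotics and Automation Letters}, vol.~3, no.~3, pp.~1608--1615, 2018.
\bibitem{SY} M.~Szegedy and J.~Yu, ``Rubik Tables and object rearrangement,'' arXiv:2002.04979. Conference version: ``On rearrangement of items stored in stacks,'' in \emph{Proc. WAFR}, 2020.
\bibitem{Geft} T.~Geft, ``Hardness of multi-agent path finding on trees: A unified approach,'' in \emph{Proc. ESA}, 2026. arXiv:2606.06686.
\bibitem{Ito} T.~Ito, J.~Kawahara, S.~Minato, Y.~Otachi, T.~Saitoh, A.~Suzuki, R.~Uehara, T.~Uno, K.~Yamanaka, and R.~Yoshinaka, ``Sorting balls and water: Equivalence and computational complexity,'' arXiv:2202.09495, 2022.
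\bibitem{KL} F.~G. K\"onig and M.~E. L\"ubbecke, ``Sorting with complete networks of stacks,'' in \emph{Proc. ISAAC}, 2008.
\bibitem{FP} S.~Felsner and M.~Pergel, ``The complexity of sorting with networks of stacks and queues,'' in \emph{Proc. ESA}, 2008.
\bibitem{Biedl} T.~Biedl, A.~Golynski, A.~M. Hamel, A.~L\'opez-Ortiz, and J.~I. Munro, ``Sorting with networks of data structures,'' \emph{Discrete Applied Mathematics}, vol.~158, 2010.
\bibitem{AV} A.~Aggarwal and J.~S. Vitter, ``The input/output complexity of sorting and related problems,'' \emph{Communications of the ACM}, vol.~31, no.~9, pp.~1116--1127, 1988.
\bibitem{VB} L.~G. Valiant and G.~J. Brebner, ``Universal schemes for parallel communication,'' in \emph{Proc. STOC}, 1981.
\bibitem{Benes} V.~E. Bene\v{s}, \emph{Mathematical Theory of Connecting Networks and Telephone Traffic}. Academic Press, 1965.
\bibitem{CF} P.~Cartier and D.~Foata, \emph{Probl\`emes combinatoires de commutation et r\'earrangements}, Lecture Notes in Mathematics, vol.~85. Springer, 1969.
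\bibitem{Birkhoff} G.~Birkhoff, ``Tres observaciones sobre el \'algebra lineal,'' \emph{Universidad Nacional de Tucum\'an, Revista, Serie A}, vol.~5, pp.~147--151, 1946.
\bibitem{Hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{Journal of the American Statistical Association}, vol.~58, pp.~13--30, 1963.
\end{thebibliography}
\end{document}
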